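\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf How much Markovian poison can a gold standard process hide?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known stationary process, the gold standard, is overwritten by an i.i.d.\ sequence of unknown law, the poison, whenever a hidden two-state Markov chain is in state $1$. We ask how many of $n$ observations can be overwritten unnoticed when the poison law is chosen to be as discreet as possible. For every Gaussian gold standard with a continuous, positive and non-constant spectral density, the answer is $n^{\gamma^*+o(1)}$. The exponent $\gamma^*$ is the smallest of three numbers: $1/2$, an interpolation error, and the root of an explicit spectral equation involving the mean duration of the poisoning episodes. The boundary is approached by truncated Gaussian poisons, and copying the marginal of the gold standard can be polynomially worse. Above the boundary a single test, built in part on ranks, detects all poison laws uniformly. We also find the exponent for finite Markov gold standards with positive transitions. In both settings the square root law fails once the mean duration of the episodes exceeds a constant.
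\end{abstract}

\section{Introduction}

In the semiparametric contamination model, a known distribution is mixed with an unknown one, see Bordes et al.\ (2006) and Patra and Sen (2016). Lacour and Vandekerkhove (2026), building on Vandekerkhove (2005), recently introduced a chronological version of this model. A known stationary process is replaced by an unknown i.i.d.\ sequence at times selected by a hidden Markov chain. This is also an instance of the patchy replacement outliers of Martin and Yohai (1986). Lacour and Vandekerkhove show that serial dependence of the gold standard, in the form of a linear independence condition, makes the model identifiable. They obtain $\sqrt n$-consistent estimators from the empirical distribution of consecutive pairs, when the transition probabilities of the hidden chain are bounded away from $0$ and $1$.

Their motivating example is an intruder in a system whose normal behavior is known. Such an intruder would strike rarely, and would choose what to inject. An i.i.d.\ gold standard offers no protection, since poison with the right marginal leaves its law unchanged. It is thus natural to ask how much protection dependence provides: \emph{how many observations of a dependent gold standard can be poisoned undetectably, and with which poison?}

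For independent data this is the sparse mixture problem of Ingster (1997) and Donoho and Jin (2004). General boundaries for a specified alternative are given by Cai and Wu (2014) and Kotekal (2021). Cai et al.\ (2011) show that a component with inflated variance can be detected from far fewer than $\sqrt n$ points, and one of our three regimes rests on that mechanism. Hall and Jin (2010) treat sparse additive signals in correlated Gaussian noise, where the interpolation error rescales the signal strength. Arias-Castro et al.\ (2018a) consider one correlated segment hidden in white noise. None of these works lets an adversary choose an arbitrary replacement law.

The adversarial question is standard in steganography and covert communication, where the usual answer is the \emph{square root law}: about $\sqrt n$ changes can be hidden, see Bash et al.\ (2013). The closest result we know is that of Filler et al.\ (2009). They prove this law for finite Markov covers modified independently at each site.

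We show that for Markovian poisoning the square root law is only one of three regimes, and we compute the exact exponent. The two other regimes have distinct causes. A short episode of poisoning may happen to erase a large excursion of the gold standard, which the neighboring observations then betray. An unusually long episode may display an ordering of its values that the gold standard almost never produces. For the autoregression with coefficient $0.7$ simulated by Lacour and Vandekerkhove, the best poison can hide about $n^{0.342}$ points. Poison with the exact marginal of the gold standard is already detected beyond $n^{0.189}$.

The main step is to detect all poison laws at once. We do so through a large deviation bound for the ordinal patterns of a Gaussian process. It shows that passing to ranks costs nothing against the worst poison. This is a large deviation relative of the efficiency theorems of Chernoff and Savage (1958) and Hallin (1994). The Gaussian shape of the worst poison agrees with the Gaussian minimizer principle of Barthe and Wolff (2022), which we do not use. Rank scans appear in Arias-Castro et al.\ (2018b), where the null hypothesis is exchangeable. Here it is the anomaly that is exchangeable. Our impossibility proof uses the classical description of log-convex renewal sequences by random coverings, see Kendall (1967) and Fitzsimmons et al.\ (1985).

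Section~\ref{sec:model} sets up the problem and Section~\ref{sec:boundary} states the Gaussian boundary. The optimal poison and the optimal test are described in Sections~\ref{sec:hide} and~\ref{sec:test}. Finite Markov gold standards are treated in Section~\ref{sec:finite} and autoregressions in Section~\ref{sec:num}. Section~\ref{sec:conc} concludes, and Section~\ref{sec:proofs} contains the proofs.

\section{Rare poisoning of a gold standard process}\label{sec:model}

\subsection{The model}

Let $X$, $Y^0$ and $Y^1$ be independent stationary processes indexed by $\bZ$. The gold standard $Y^0$ has a known law. The poison $Y^1$ is i.i.d.\ with an arbitrary law $\nu$ on the same state space. The selection process $X$ is a Markov chain on $\{0,1\}$ that jumps from $0$ to $1$ with probability $\alpha\in(0,1)$ and from $1$ to $0$ with probability $\beta\in(0,1)$. We observe
$$Z_i=(1-X_i)Y^0_i+X_iY^1_i,\qquad i=1,\dots,n,$$
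and we write
$$b=1-\beta,\qquad p=\frac{\beta}{\alpha+\beta},\qquad r=\frac{\alpha}{\alpha+\beta}.$$
A maximal run of ones in $X$ is called a \emph{burst}. Its length is geometric with mean $1/\beta$. Throughout, $\beta$ is fixed and $\alpha$ may depend on $n$. The expected number $nr$ of poisoned points is of order $n\alpha$.

\subsection{The hiding exponent}

Let $\P_{\alpha,\nu}$ refer to the poisoned model and $\P_0$ to the clean model $Z=Y^0$. Let $\TV_n(\alpha,\nu)$ be the total variation distance between the two laws of $(Z_1,\dots,Z_n)$. We call $\gamma^*$ the \emph{hiding exponent} if the following two properties hold.
\begin{enumerate}[(a)]
\item For each $\gamma<\gamma^*$ there is a law $\nu$ such that $\sup_{\alpha\le n^{\gamma-1}}\TV_n(\alpha,\nu)\to0$.
\item There are tests $\mathcal T_n$ with $\P_0(\mathcal T_n\text{ rejects})\to0$ such that, for each $\gamma\in(\gamma^*,1)$,
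$$\inf_{\nu}\ \inf_{\alpha\ge n^{\gamma-1}}\P_{\alpha,\nu}(\mathcal T_n\text{ rejects})\to1 .$$
\end{enumerate}
In (a) the poison escapes even an observer who knows $\alpha$ and $\nu$. In (b) the observer knows neither, and $\nu$ may vary with $n$.

\section{The boundary for Gaussian gold standards}\label{sec:boundary}

For a continuous even function $g$ on $[-\pi,\pi]$, put $\av g=(2\pi)^{-1}\int_{-\pi}^{\pi}g$. Let $T(g)$ be the Toeplitz matrix with entries $\av{g(\omega)\cos((i-j)\omega)}$, $i,j\in\bZ$, and let $T_\ell(g)$ be its $\ell\times\ell$ section.

\medskip
\noindent\textbf{Assumption Spec}: The process $Y^0$ is centered Gaussian with covariance $T(s)$. The spectral density $s$ is continuous, positive and not constant, and $\av s=1$.
\medskip

The normalization is harmless, since the problem is invariant under any known measurable bijection of the state space. In particular, all causal invertible Gaussian ARMA processes other than white noise are covered.

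Let $\rho_\ell$ be the supremum of the correlations between a linear form in $(Y^0_1,\dots,Y^0_\ell)$ and a finite linear form in the other variables $Y^0_j$. The \emph{edge exponent} is
\begin{equation}\label{gE}
\gamma_E=\inf_{\ell\ge1}\,(1-\rho_\ell^2).
\end{equation}
It is the smallest relative error with which a linear form in a block can be interpolated from outside the block.

Next let $\kl(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, and for $\gamma\in(0,1)$ define
\begin{equation}\label{J}
J(\gamma,u)=\frac1{2\pi}\int_{-\pi}^{\pi}\kl\Big(\gamma,\frac{u}{s(\omega)}\Big)\,d\omega,\qquad J(\gamma)=\inf_{0<u<\min s}J(\gamma,u).
\end{equation}
The \emph{burst exponent} is
\begin{equation}\label{gB}
\gamma_B=\sup\big\{\gamma\in(0,1):\ J(\gamma)<2\log(1/b)\big\}.
\end{equation}

\begin{lemma}\label{lem:basic}
Assume {\rm\textbf{Spec}}.
\begin{enumerate}[i)]
\item The largest eigenvalue of $T_\ell(1/s)T_\ell(s)$ is $1/(1-\rho_\ell^2)$. In particular $\gamma_E\ge\min s/\max s$.
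\item The function $J(\gamma)/\gamma$ is positive and nondecreasing. Consequently $\gamma_B>0$, with $J<2\log(1/b)$ on $(0,\gamma_B)$ and $J>2\log(1/b)$ on $(\gamma_B,1)$. Moreover $\gamma_B\to0$ as $\beta\to0$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:main}
Under {\rm\textbf{Spec}}, for every $\beta\in(0,1)$, the hiding exponent exists and equals
$$\gamma^*=\min\Big\{\frac12,\ \gamma_E,\ \gamma_B\Big\}.$$
The tests $\mathcal T_n$ can be chosen to depend on $s$ only.
\end{theorem}

\begin{proof}
For (a), apply Theorem~\ref{th:hide} below with an exponent in $(\gamma,\gamma^*)$. For (b), reject when one of the three tests of Theorem~\ref{th:test} does, with $t_n=\log n$.
\end{proof}

Thus every such gold standard can hide a polynomial amount of poison, and every one violates the square root law when $\beta$ is small enough.

Replacing $m$ observations moves the empirical distribution functions of $Z_i$ and of $(Z_i,Z_{i+1})$ by at most $2m/(n-1)$. The $\sqrt n$-scaled empirical processes of Lacour and Vandekerkhove (2026) are therefore asymptotically unaffected by the poison when $n\alpha=o(\sqrt n)$. The range $\gamma^*<\gamma<1/2$ calls for other statistics.

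\section{The least detectable poison}\label{sec:hide}

\begin{theorem}\label{th:hide}
Assume {\rm\textbf{Spec}}. Let $0<\gamma\le1/2$ with $\gamma<\min\{\gamma_E,\gamma_B\}$, and choose $u\in(0,\min s)$ such that $J(\gamma,u)<2\log(1/b)$. Let $\nu$ be the law $\cN(0,u/\gamma)$ conditioned on $[-K,K]$. For every large enough $K$ there is a constant $C$ such that
$$\TV_n(\alpha,\nu)\le C\Big(\frac{n\alpha}{n^{\gamma}}\Big)^{1/2}\qquad\text{for all $n$ and $\alpha$.}$$
\end{theorem}

The two features of this poison serve different purposes. The Gaussian shape and the variance $u/\gamma$ control the interior of long bursts. The truncation controls their edges, at an arbitrarily small cost per poisoned point. This is why one law reaches both $\gamma_E$ and $\gamma_B$, with no trade-off between them.

\section{Detection without knowledge of the poison}\label{sec:test}

We use one test for each term of the minimum.

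\medskip
\noindent\textbf{Moment test.} Fix a lag $j\ge1$ with $\bE Y^0_0Y^0_j\neq0$. Put $c_*=\bE\sin Y^0_0\sin Y^0_j=e^{-1}\sinh(\bE Y^0_0Y^0_j)\ne0$ and
$$S_1=\frac1{n-j}\sum_{i=1}^{n-j}\sin Z_i,\qquad S_2=\frac1{n-j}\sum_{i=1}^{n-j}\sin Z_i\sin Z_{i+j}-c_* .$$
Given $t_n\to\infty$, reject if $|S_1|+|S_2|>t_n/\sqrt n$.

\medskip
\noindent\textbf{Filter scan.} A filter is a nonzero vector $c\in\mathbb Q^m$, for some $m\ge1$. Write $\|c\|_s^2=c^TT(s)c$, finite vectors being extended by zeros. Fix an enumeration of all filters. Reject if, for one of the first $\lfloor\log n\rfloor$ filters and some $0\le t\le n-m$,
$$\Big|\sum_{i=1}^mc_iZ_{t+i}\Big|>\|c\|_s\sqrt{2\log n+4\log\log n}.$$

\medskip
\noindent\textbf{Rank scan.} The \emph{pattern} of $y\in\R^\ell$ is the permutation $\sigma$ such that $y_{\sigma(1)}\le\dots\le y_{\sigma(\ell)}$, ties being broken at random. Let $p_\ell$ be the law of the pattern of $(Y^0_1,\dots,Y^0_\ell)$. Let $\mathcal R_{\ell,n}$ be a set of patterns of largest cardinality subject to $p_\ell(\mathcal R_{\ell,n})\le1/(n\log^3n)$. Reject if, for some $\ell\le\log^2n$, some $\ell$ consecutive observations have their pattern in $\mathcal R_{\ell,n}$.

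\begin{theorem}\label{th:test}
Assume {\rm\textbf{Spec}}. The level of each of the three tests tends to $0$. Its power tends to $1$, uniformly over all laws $\nu$ and over the following values of $\alpha$.
\begin{enumerate}[i)]
\item Moment test: $\alpha\ge\alpha_n$, whenever $\sqrt n\,\alpha_n/t_n\to\infty$.
\item Filter scan: $n^{\gamma-1}\le\alpha\le1/2$, whenever $\gamma_E<\gamma<1$.
\item Rank scan: $n^{\gamma-1}\le\alpha\le1/2$, whenever $\gamma_B<\gamma<1$.
\end{enumerate}
For the particular poison $\nu=\cN(0,1)$, which is the marginal of the gold standard, the conclusion of {\rm ii)} also holds whenever $1-\rho_1<\gamma<1$.
\end{theorem}

When $\gamma_E$ and $\gamma_B$ both exceed $1/2$, Theorem~\ref{th:hide} with $\gamma=1/2$ and part i) show that the threshold is of exact order $\sqrt n$.

Inside a burst the pattern is uniform, whatever $\nu$ is. Part iii) therefore comes down to finding many patterns that are jointly very unlikely under the gold standard. They are supplied by the next result.

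\begin{proposition}\label{prop:patterns}
Assume {\rm\textbf{Spec}}. Let $h$ be continuous, even and positive, with $\av{h/s}=1$. Put
\begin{equation}\label{D01}
D_0=\tfrac12\av{\log(s/h)},\qquad D_1=\tfrac12\big(\log\av h-\av{\log h}\big).
\end{equation}
For every $\eta>0$ and all large $\ell$, there is a set $\mathcal A_\ell$ of patterns of length $\ell$ such that
$$|\mathcal A_\ell|\ge\ell!\,e^{-\ell(D_1+\eta)}\qquad\text{and}\qquad p_\ell(\mathcal A_\ell)\le e^{-\ell D_0}.$$
\end{proposition}

Here $D_0$ and $D_1$ are the Kullback--Leibler rates of the Gaussian process with spectral density $h$, relative to the gold standard and to white noise of variance $\av h$ respectively. The point is that both rates can be achieved by an event that depends on the ranks only.

\section{Finite Markov gold standards}\label{sec:finite}

The failure of the square root law is not an effect of Gaussian tails alone. It also occurs for finite Markov chains, which are the models used for traffic fingerprints in the motivating example.

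\medskip
\noindent\textbf{Assumption Fin}: The process $Y^0$ is a stationary Markov chain on a finite set $E$. Its transition matrix $Q$ has positive entries, and its rows are not all equal.
\medskip

For a law $\nu$ on $E$ and $q=1/(1-\gamma)$, let $\Lambda(\gamma,\nu)$ be the spectral radius of the matrix $R(x,y)=\nu(y)^qQ(x,y)^{1-q}$. In place of \eqref{J}, set
\begin{equation}\label{Jfin}
J(\gamma)=2(1-\gamma)\min_\nu\log\Lambda(\gamma,\nu).
\end{equation}
Then $J(\gamma)/(2\gamma)$ is the smallest R\'enyi divergence rate of order $q$ of an i.i.d.\ sequence from the gold standard, see Rached et al.\ (2001).

\begin{theorem}\label{th:finite}
Assume {\rm\textbf{Fin}}, and define $\gamma_B$ by \eqref{gB} and \eqref{Jfin}. Then the conclusions of Lemma~\ref{lem:basic} ii) hold, and the hiding exponent is $\min\{1/2,\gamma_B\}$. The tests can be chosen to depend on $Q$ only.
\end{theorem}

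\section{Numerical values for autoregressions}\label{sec:num}

\begin{proposition}\label{prop:AR}
Let $Y^0$ be a Gaussian AR(1) process with coefficient $\varphi\in(0,1)$ and variance $1$. Then
$$\gamma_E=1-\rho_1^2=\frac{1-\varphi^2}{1+\varphi^2},\qquad J(\gamma)=\kl\Big(\gamma,\frac{\psi}{\varphi+\psi}\Big)+\log(1+\varphi\psi),$$
where $\psi\in(0,1)$ is the unique solution of $\gamma=\frac{\psi}{\varphi+\psi}+\frac{\varphi\psi}{1+\varphi\psi}$.
\end{proposition}

The square root law thus fails for every $\beta$ as soon as $\varphi>1/\sqrt3$. Table~\ref{tab} evaluates these formulas. The simulation designs of Lacour and Vandekerkhove (2026) have $\beta\ge0.2$ and $\varphi\in\{0.5,0.7\}$, so their hiding exponents are $1/2$ and $0.342$. The corresponding values of $1-\rho_1$ are $0.368$ and $0.189$. In both cases, imitating the marginal of the gold standard costs the intruder a power of $n$.

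\begin{table}[h]
\centering
\begin{tabular}{c|cccc}
\hline
 & $\varphi=0.3$ & $\varphi=0.5$ & $\varphi=0.7$ & $\varphi=0.9$\\
\hline
$\beta\ge0.1$ & $1/2$ & $1/2$ & $0.342$ (E) & $0.105$ (E)\\
$\beta=0.05$ & $1/2$ & $0.347$ (B) & $0.225$ (B) & $0.105$ (E)\\
$\beta=0.01$ & $0.194$ (B) & $0.085$ (B) & $0.049$ (B) & $0.033$ (B)\\
\hline
\end{tabular}
\caption{Hiding exponent of the AR(1) gold standard. The letters mark the edge and burst regimes.}\label{tab}
\end{table}

\section{Concluding remarks}\label{sec:conc}

Serial dependence makes the poisoning model identifiable, and Theorems~\ref{th:main} and~\ref{th:finite} measure how much protection it gives. When $\gamma^*<1/2$, the decisive evidence comes from one exceptional burst and not from an average over the sample. At the level of exponents, knowing the poison law and the selection chain brings the observer no advantage against the best poison.

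Several questions remain open. In the edge and burst regimes we have not determined the $n^{o(1)}$ factor. The rank scan requires the probabilities of all patterns, and we make no claim about its computational cost or its behavior for moderate $n$. Spectral densities with zeros or poles are not covered.

\section{Proofs}\label{sec:proofs}

We use the following standard facts. For continuous even functions $g,g'$, the inequality $g\le g'$ implies $T(g)\le T(g')$, and $\ell^{-1}\tr\,T_\ell(g)T_\ell(g')\to\av{gg'}$. If $g>0$, Szeg\H{o}'s theorem gives $\ell^{-1}\log\det T_\ell(g)\to\av{\log g}$, see Grenander and Szeg\H{o} (1958). For a centered Gaussian vector $V$ with covariance $\Sigma$:
\begin{itemize}
\item $\var F(V)\le\|\Sigma\|\,\bE|\nabla F(V)|^2$ (Gaussian Poincar\'e inequality);
\item $\P(V+x\in A)\le\P(V\in A)$ for every $x$ and every symmetric convex set $A$ (Anderson, 1955);
\item $\P(\max_jV_j\le x)$ does not decrease when the covariances are increased and the variances are kept fixed (Slepian, 1962).
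\end{itemize}

\subsection{Proof of Lemma~\ref{lem:basic}}

i) This is the classical interpolation formula. Since $s$ is bounded above and below, $(Y_j^0)$ is a Riesz basis of its closed span. The dual basis is $\tilde Y=T(1/s)Y^0$, whose covariance is $T(1/s)$. The variables $\tilde Y_1,\dots,\tilde Y_\ell$ span the orthogonal complement of $\{Y^0_j:j\notin[1,\ell]\}$. Projecting on them shows that the conditional covariance of $(Y^0_1,\dots,Y^0_\ell)$ given the other variables is $T_\ell(1/s)^{-1}$. Hence
$$1-\rho_\ell^2=\min_{x\ne0}\frac{x^TT_\ell(1/s)^{-1}x}{x^TT_\ell(s)x},$$
which is the claim.

ii) Pinsker's inequality gives $J(\gamma)\ge2\inf_{u\in\R}\av{(\gamma-u/s)^2}$, and this is positive because $s$ is not constant. Joint convexity of $\kl$ gives $J(t\gamma,tu)\le tJ(\gamma,u)$ for $t\in(0,1)$. Hence $J(t\gamma)\le tJ(\gamma)$, and the other assertions follow. \qed

\subsection{Proof of Theorem~\ref{th:hide}}

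\subsubsection{Reduction to a single burst}

\begin{lemma}\label{lem:cover}
Let $\alpha<b$. There are numbers $0\le\varepsilon_\ell\le\min\{1,\alpha b^{\ell-1}/\beta\}$ with the following property. If each finite interval $B\subset\bZ$ is selected independently with probability $\varepsilon_{|B|}$, then the indicator of the union of the selected intervals has the law of $X$.
\end{lemma}

\begin{proof}
Let $\lambda=1-\alpha-\beta\in(0,b)$ and $m_k=\P(X_k=0\mid X_0=0)=p+r\lambda^k$. Note that $m_k\ge p\ge\beta$. Define
$$\varepsilon_\ell=1-\frac{m_\ell^2}{m_{\ell-1}m_{\ell+1}}=\frac{\alpha\beta\lambda^{\ell-1}}{m_{\ell-1}m_{\ell+1}},$$
which obeys the stated bounds. By telescoping, $\prod_{\ell\ge j}(1-\varepsilon_\ell)=m_j/m_{j-1}$. Therefore $\prod_\ell(1-\varepsilon_\ell)^{\min(\ell,k)}=m_k$, and letting $k\to\infty$ gives $\prod_\ell(1-\varepsilon_\ell)^\ell=p$.

Let $t_1<\dots<t_N$. Exactly $\ell$ intervals of length $\ell$ contain $t_1$, and exactly $\min(\ell,t_j-t_{j-1})$ contain $t_j$ but not $t_{j-1}$. So the points $t_1,\dots,t_N$ are all uncovered with probability $p\prod_{j\ge2}m_{t_j-t_{j-1}}$. This equals $\P(X_{t_1}=\dots=X_{t_N}=0)$, and these probabilities determine the law.
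\end{proof}

In the next lemma, densities are taken with respect to Lebesgue or counting measure, and $f$ is the density of $\nu$.

\begin{lemma}\label{lem:single}
Let $0<\gamma\le1/2$, $q=1/(1-\gamma)$ and $d\ge1$. Let $(M_\ell)$ be finite numbers with $\limsup\ell^{-1}\log M_\ell<q\log(1/b)$. Suppose that for all intervals $B_1,\dots,B_N$ of a common length $\ell$, separated by gaps of $d$ points, $Y^0$ can be coupled with a random element $W$ such that:
\begin{enumerate}[i)]
\item $W$ determines $Y^0$ outside $\bigcup_jB_j$;
\item given $W$, the blocks $Y^0_{B_j}$ are independent, with positive densities $g_j(\cdot\mid W)$;
\item $\bE\int(f^{\otimes\ell})^q\,g_j(\cdot\mid W)^{1-q}\le M_\ell$ for every $j$.
\end{enumerate}
Then there is a constant $C$ such that $\TV_n(\alpha,\nu)\le C(\alpha n^{1-\gamma})^{1/2}$ for all $n$ and $\alpha$.
\end{lemma}

\begin{proof}
Enlarging $C$, we may assume that $\alpha<b$ and $\alpha n^{1-\gamma}\le1$. Sort the intervals that meet $[1,n]$ into classes, according to their length $\ell$ and their left endpoint modulo $\ell+d$. To each class attach the following Markov kernel on $n$-samples: select each interval of the class independently with probability $\varepsilon_\ell$, and overwrite the selected ones with fresh draws from $\nu$.

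Let $P$ be the clean law of the sample. Apply to $P$, one after the other, the kernels of all classes of length at most $L$. By Lemma~\ref{lem:cover}, the result converges in total variation to the poisoned law as $L\to\infty$. For any Markov kernels,
$$P\mathcal K_1\cdots\mathcal K_m-P=\sum_{i=1}^m(P\mathcal K_i-P)\mathcal K_{i+1}\cdots\mathcal K_m .$$
Since kernels contract total variation, $\TV_n(\alpha,\nu)$ is at most the sum of $\TV(P\mathcal K,P)$ over all classes.

Fix a class $B_1,\dots,B_N$. These intervals are disjoint and meet $[1,n]$, so $N\le n$. Revealing $W$, and the parts of the blocks outside $[1,n]$, can only increase the distance. Given $W$, we then compare the product of the densities $g_j$ with the product of the densities $g_j\,(1+\varepsilon_\ell(L_j-1))$, where $L_j=f^{\otimes\ell}/g_j$.

Write $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. For $x\ge-1$ we have $(\sqrt{1+x}-1)^2\le\min(x^2,|x|)\le|x|^q$. The $j$-th factors therefore satisfy
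$$H^2\le\varepsilon_\ell^q\int|L_j-1|^qg_j\le2\varepsilon_\ell^q\int L_j^qg_j,$$
where we used $|L_j-1|^q\le L_j^q+1$ and $\int L_j^qg_j\ge1$. Now $H^2$ is subadditive over products and $\TV\le H$. Jensen's inequality in $W$ gives $\TV(P\mathcal K,P)\le(2n\varepsilon_\ell^qM_\ell)^{1/2}$.

There are at most $\ell+d$ classes of length $\ell$, so
$$\TV_n(\alpha,\nu)\le(2n\alpha^q)^{1/2}\sum_{\ell\ge1}(\ell+d)\big(\beta^{-q}b^{q(\ell-1)}M_\ell\big)^{1/2}.$$
The series converges, and $n\alpha^q=(\alpha n^{1-\gamma})^q\le\alpha n^{1-\gamma}$.
\end{proof}

\subsubsection{Decoupling the blocks}

We verify the hypotheses of Lemma~\ref{lem:single}. Put $q=1/(1-\gamma)$, $\kappa=q-1\in(0,1]$ and $\tau=u/\gamma$. For a small $\eta\in(0,1)$, choose an even trigonometric polynomial $k$, of degree at most $d$, such that
$$1/s\le k\le(1+\eta)/s .$$
Take $K$ so large that $f$ is at most $1+\eta$ times the density of $\cN(0,\tau)$. Write $A=T_\ell(k)$ and $\Sigma=T_\ell(s)$.

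Let $B_1,\dots,B_N$ be as in Lemma~\ref{lem:single}, with union $S$. The restriction of $T(k)$ to $S$ is block diagonal, with blocks $A$. For finitely supported $x$,
$$x^TT(s)x=\sup_{y\in\ell^2(\bZ)}\big(2x^Ty-y^TT(1/s)y\big)\ge\sup_{y\in\R^S}\big(2x^Ty-y^TT(k)y\big)=\sum_jx_{B_j}^TA^{-1}x_{B_j}.$$
We can thus realize $Y^0$ as $W+\sum_j\zeta_j$ with independent summands. Here $W$ is a centered Gaussian process, and $\zeta_j$ is supported on $B_j$ with law $\cN(0,A^{-1})$. This gives i) and ii), where $g_j$ is the density of $\cN(W_{B_j},A^{-1})$ and $W_{B_j}\sim\cN(0,\Sigma-A^{-1})$.

\subsubsection{The moment of a single burst}

Let $M_\ell$ be the expectation in iii), and put $G=A^{1/2}\Sigma A^{1/2}-I\ge0$. Lemma~\ref{lem:basic} gives $\|G\|\le(1+\eta)/\gamma_E-1$. The condition $\gamma<\gamma_E$ is equivalent to $\kappa(1/\gamma_E-1)<1$. So there is $\theta<1$ such that $\kappa\|G\|\le\theta$ for all $\ell$ and all small $\eta$.

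Since $A^{1/2}W_{B_j}\sim\cN(0,G)$, a Gaussian integration over $W$ yields, with $z=A^{1/2}y$,
\begin{equation}\label{Ml}
M_\ell=\frac{(2\pi)^{\kappa\ell/2}}{(\det A)^{\kappa/2}\det(I-\kappa G)^{1/2}}\int\prod_{i=1}^\ell f(y_i)^q\,\exp\Big(\frac\kappa2z^T(I-\kappa G)^{-1}z\Big)\,dy .
\end{equation}
This is finite, because $f$ is bounded with compact support. We show that $G$ has almost no effect on its exponential growth.

First, $\tr\,G=\ell(\av{ks}-1)+o(\ell)$, so
\begin{equation}\label{det}
-\log\det(I-\kappa G)\le\frac{\tr\,G}{1-\theta}\le\frac{\eta\ell}{1-\theta}+o(\ell).
\end{equation}
Second, $(I-\kappa G)^{-1}\le I+G/(1-\theta)$ and $z^TGz=\|Ay\|_s^2-y^TAy$. Let $y\in[-K,K]^\ell$, extended by zeros. Then $Ay=T(k)y-y'$, where $y'$ is the part of $T(k)y$ lying outside $[1,\ell]$. The vector $y'$ has at most $2d$ nonzero entries, each bounded in terms of $k$ and $K$ only. This is where the truncation is used. Also
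$$\|T(k)y\|_s^2=y^TT(k^2s)y\le(1+\eta)\,y^TAy .$$
From $\|Ay\|_s^2\le(1+\eta)\|T(k)y\|_s^2+(1+1/\eta)\|y'\|_s^2$ we obtain
\begin{equation}\label{quad}
z^T(I-\kappa G)^{-1}z\le(1+\eta')\,y^TAy+C',\qquad\eta'=\frac{3\eta}{1-\theta},
\end{equation}
where $C'$ does not depend on $\ell$ or $y$.

Insert \eqref{quad} in \eqref{Ml}, bound $f$ by the Gaussian density, and extend the integral to $\R^\ell$. The integral is then at most
$$e^{C'}(1+\eta)^{q\ell}(2\pi\tau)^{-q\ell/2}(2\pi)^{\ell/2}\,\det T_\ell\big(q/\tau-\kappa(1+\eta')k\big)^{-1/2}.$$
The symbol is positive for small $\eta$, because $q/\tau-\kappa/s=(q/\tau)(1-u/s)>0$. The powers of $2\pi$ cancel in \eqref{Ml}. By \eqref{det} and Szeg\H{o}'s theorem,
\begin{align*}
\limsup_{\ell\to\infty}\frac2\ell\log M_\ell&\le\kappa\av{\log s}-q\log\tau-\av{\log(q/\tau-\kappa/s)}+O(\eta)\\
&=\kappa\Big\langle\log\frac{\gamma}{u/s}\Big\rangle+\Big\langle\log\frac{1-\gamma}{1-u/s}\Big\rangle+O(\eta)\;=\;qJ(\gamma,u)+O(\eta).
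\end{align*}
The implied constant depends only on $s,\gamma,u$ and $\theta$. For small $\eta$ the right side is less than $2q\log(1/b)$, and Lemma~\ref{lem:single} concludes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:patterns}}

Put $\tau=\av h$ and $\Sigma=T_\ell(s)$. Let $\Phi$ be the standard normal distribution function, and let $\Psi=\Phi'\circ\Phi^{-1}$, with $\Psi(0)=\Psi(1)=0$. Then $\Psi'=-\Phi^{-1}$ and $\int_0^1\log\Psi=-\frac12\log(2\pi e)$.

\subsubsection{Choice of the patterns}

Let $(\xi_i)_{i\in\bZ}$ be a centered Gaussian process with spectral density $h$, and let $(v_i)_{i\in\bZ}$ be its image under $T(1/s)$. The pair is stationary and ergodic, and $(v_i)$ has spectral density $h/s^2$. Moreover $\bE\xi_0^2=\tau$ and $\bE v_0\xi_0=\av{h/s}=1$, so $\bE[v_0\mid\xi_0]=\xi_0/\tau$.

Write $\xi$ and $v$ for the vectors of coordinates $1,\dots,\ell$, and let $\sigma$ be the pattern of $\xi$. We claim that there are $\delta_\ell\to0$ and $C$ such that, with probability tending to $1$:
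\begin{enumerate}[(A)]
\item $v^T\Sigma v\le(1+\delta_\ell)\ell$ and $\sum_iv_i^4\le C\ell$;
\item $\big|\sum_{j>k}v_{\sigma(j)}-\ell\tau^{-1/2}\Psi(k/\ell)\big|\le\delta_\ell\ell$ for all $0\le k<\ell$;
\item the density of $\cN(0,T_\ell(h))$ with respect to $\cN(0,\tau)^{\otimes\ell}$, evaluated at $\xi$, is at most $e^{\ell(D_1+\delta_\ell)}$.
\end{enumerate}

For (A), the quadratic form has mean $\tr\,T_\ell(s)T_\ell(h/s^2)=\ell+o(\ell)$. Its variance is $O(\ell)$, since both matrices have bounded norm. The bound on fourth powers is the ergodic theorem.

For (B), the Glivenko--Cantelli argument, applied to the positive and negative parts of $v_i$, shows that almost surely and uniformly in $x\in[-\infty,\infty]$,
$$\frac1\ell\sum_{i=1}^\ell v_i\mathbf 1_{\{\xi_i>x\}}\to\frac1\tau\bE\,\xi_0\mathbf 1_{\{\xi_0>x\}}=\tau^{-1/2}\Psi\big(\Phi(x/\sqrt\tau)\big).$$
Take $x=\xi_{\sigma(k)}$, or $x=-\infty$ if $k=0$. Then $\Phi(x/\sqrt\tau)-k/\ell\to0$ uniformly in $k$, and $\Psi$ is uniformly continuous.

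For (C), the logarithm of the density is
$$\tfrac12\big(\ell\log\tau-\log\det T_\ell(h)-\xi^TT_\ell(h)^{-1}\xi+|\xi|^2/\tau\big).$$
Both quadratic terms are $\ell+o(\ell)$ in probability, and Szeg\H{o}'s theorem gives the rest. This proves the claim.

Let $\mathcal A$ be the set of patterns $\sigma$ that arise from some realization satisfying (A)--(C). Under $\cN(0,\tau)^{\otimes\ell}$ the pattern is uniform. By (C), $|\mathcal A|/\ell!\ge\frac12e^{-\ell(D_1+\delta_\ell)}$ for large $\ell$. We let $\mathcal A_\ell$ be any subset of $\mathcal A$ with exactly $\lceil\ell!\,e^{-\ell(D_1+\eta)}\rceil$ elements.

\subsubsection{Probability of one pattern}

Since $\|\Sigma\|\le\max s$, we can fix $M$ such that $\P\big(\sum_{i\le\ell}(Y^0_i)^2>M^2\ell\big)\le\frac12e^{-\ell D_0}$ for all $\ell$. Fix $\sigma\in\mathcal A_\ell$, and a vector $v$ satisfying (A) and (B) for this $\sigma$. Let
$$\mathcal C=\big\{y\in\R^\ell:\ y_{\sigma(1)}\le\dots\le y_{\sigma(\ell)},\ |y|\le M\sqrt\ell\big\}.$$
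Write $\Delta_k=y_{\sigma(k+1)}-y_{\sigma(k)}$. For any $w\in\R^\ell$, summation by parts gives
\begin{equation}\label{abel}
w^Ty=y_{\sigma(1)}\sum_{j=1}^\ell w_j+\sum_{k=1}^{\ell-1}\Delta_k\sum_{j>k}w_{\sigma(j)} .
\end{equation}

Define normal scores by $a_{\sigma(j)}=\ell\tau^{-1/2}\int_{(j-1)/\ell}^{j/\ell}\Phi^{-1}$. Then $\sum_{j>k}a_{\sigma(j)}=\ell\tau^{-1/2}\Psi(k/\ell)$, and Jensen's inequality gives $\sum_ia_i^4\le3\ell/\tau^2$. The vector $w=v-a$ need not be small, but we claim that it is almost orthogonal to all of $\mathcal C$:
\begin{equation}\label{orth}
\sup_{y\in\mathcal C}|w^Ty|=o(\ell),\quad\text{uniformly in }\sigma\in\mathcal A_\ell .
\end{equation}
Let $\bar y$ be $y$ with its coordinates clipped to $[-t,t]$. It is ordered like $y$, so \eqref{abel} and (B) give $|w^T\bar y|\le3t\delta_\ell\ell$. Since $|y_i-\bar y_i|^{4/3}\le t^{-2/3}y_i^2$, H\"older's inequality and (A) give
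$$|w^T(y-\bar y)|\le\Big(\sum_iw_i^4\Big)^{1/4}\big(t^{-2/3}M^2\ell\big)^{3/4}=O(\ell t^{-1/2}).$$
The choice $t=\delta_\ell^{-1/2}$ proves \eqref{orth}.

For all $y$ we have $\frac12y^T\Sigma^{-1}y\ge v^Ty-\frac12v^T\Sigma v$. Combine this with (A), \eqref{orth}, identity \eqref{abel} for the vector $a$, and Szeg\H{o}'s theorem. The density of $(Y^0_1,\dots,Y^0_\ell)$ on $\mathcal C$ is then at most
$$\Big(\frac{e}{2\pi}\Big)^{\ell/2}e^{-\ell\av{\log s}/2+o(\ell)}\exp\Big(-\frac{\ell}{\sqrt\tau}\sum_{k=1}^{\ell-1}\Psi(k/\ell)\Delta_k\Big).$$
The change of variables from $y$ to $(y_{\sigma(1)},\Delta_1,\dots,\Delta_{\ell-1})$ preserves Lebesgue measure. Hence the integral of the last exponential over $\mathcal C$ is at most
$$2M\sqrt\ell\,\prod_{k=1}^{\ell-1}\frac{\sqrt\tau}{\ell\,\Psi(k/\ell)}=\ell^{-\ell}(2\pi e\tau)^{\ell/2}e^{o(\ell)} .$$
The Riemann sums of $\log\Psi$ converge because this function is integrable and monotone on each half of $(0,1)$. As $D_0-D_1=\frac12(\av{\log s}-\log\tau)$, Stirling's formula yields
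$$\P\big((Y^0_1,\dots,Y^0_\ell)\in\mathcal C\big)\le\frac1{\ell!}\,e^{-\ell(D_0-D_1)+o(\ell)},$$
uniformly in $\sigma\in\mathcal A_\ell$. Summing over $\mathcal A_\ell$ gives
$$p_\ell(\mathcal A_\ell)\le e^{-\ell(D_0+\eta)+o(\ell)}+\tfrac12e^{-\ell D_0}\le e^{-\ell D_0}$$
for large $\ell$. \qed

\subsection{Proof of Theorem~\ref{th:test}}

\subsubsection{The moment test}

Given $(X,Y^1)$, both $S_1$ and $S_2$ are functions of $(Y^0_1,\dots,Y^0_n)$ with partial derivatives bounded by $2/(n-j)$. By the Poincar\'e inequality their conditional variances are $O(1/n)$. Their conditional means are averages of bounded functions of $(X_i,Y^1_i,X_{i+j},Y^1_{i+j})$. The covariances of these terms decay geometrically, uniformly in $\alpha$ and $\nu$, because $|1-\alpha-\beta|\le\max(\beta,b)<1$. Thus $\var S_1+\var S_2=O(1/n)$ uniformly, and the same holds under $\P_0$. Under $\P_0$ both means vanish, so the level tends to $0$.

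Under $\P_{\alpha,\nu}$, put $m=\int\sin d\nu\in[-1,1]$. Since $\bE\sin Y^0_0=0$,
$$\bE S_1=rm,\qquad\bE S_2=-c_*\,\P(X_0=1\text{ or }X_j=1)+m^2\,\P(X_0=X_j=1).$$
Therefore
\begin{equation}\label{gap}
|\bE S_1|+|\bE S_2|\ge r|m|+r|c_*|-rm^2\ge r|c_*|\ge\alpha|c_*|/2 .
\end{equation}
Chebyshev's inequality proves i).

\subsubsection{Counting bursts}\label{sec:count}

Both scans use the following remark. Let $\alpha\le1/2$, and cut $[1,n]$ into $\lfloor n/w\rfloor$ consecutive windows of length $w$. Fix an interval $B\subset\{2,\dots,w\}$ of length $\ell$. Call a window \emph{good} if $X$ coincides on it with the translated indicator of $B$. Whatever the past of $X$, a window is good with probability at least
\begin{equation}\label{good}
\alpha\,b^{\ell}(\beta/2)^{w-\ell},
\end{equation}
since each required zero has conditional probability at least $\min(\beta,1-\alpha)\ge\beta/2$. The number of good windows thus stochastically dominates a binomial variable with $\lfloor n/w\rfloor$ trials and success probability \eqref{good}.

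\subsubsection{The filter scan}

A union bound with $\P(|\cN(0,1)|>x)\le e^{-x^2/2}$ shows that the level is at most $1/\log n$.

Let $\gamma_E<\gamma'<\gamma$. By \eqref{gE} there are an interval $B$, a linear form $U$ in $Y^0_B$, and a finite linear form $V$ in the other variables, both of variance $1$, whose correlation $\rho$ satisfies $1-\rho^2<\gamma'$. Then $\var(V-\rho U)<\gamma'\var V$. After a translation and a rational approximation, we get a filter $c\in\mathbb Q^m$ and an interval $B\subset\{2,\dots,m\}$ such that
$$\|c\|_s^2<\gamma'\varsigma^2,\qquad\text{where }\varsigma^2=\var\sum_{i\notin B}c_iY^0_i .$$
This filter is used by the test for all large $n$. Choose $\eta>0$ with $(1-\eta)\gamma>\gamma'$. The covariances of $Y^0$ tend to $0$. So we can fix $w\ge m$ such that distinct translates of $\sum_{i\notin B}c_iY^0_i$ by multiples of $w$ have correlations at most $\eta$.

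By Section~\ref{sec:count}, with probability tending to $1$ there are at least $N=\lfloor c'n^\gamma\rfloor$ good windows, for a constant $c'>0$. Condition on $X$ and keep $N$ of them. The filter outputs on these windows are $V_j+U_j$. The vector $(V_j)$ is centered Gaussian, with variances $\varsigma^2$ and correlations at most $\eta$. The vector $(U_j)$ depends on $Y^1$ only, so it is independent of $(V_j)$. Let $x_n$ be the threshold of the test. The inequalities of Anderson and Slepian give
$$\P\big(\max_j|V_j+U_j|\le x_n\big)\le\P\big(\max_j|V_j|\le x_n\big)\le\P\Big(\sqrt\eta\,\Gamma_0+\sqrt{1-\eta}\max_{1\le j\le N}\Gamma_j\le x_n/\varsigma\Big),$$
where the $\Gamma_j$ are independent standard normal variables. The right side does not involve $\nu$ or $\alpha$. It tends to $0$, because $\max_j\Gamma_j\sim\sqrt{2\gamma\log n}$ in probability, while $x_n/\varsigma\le\sqrt{2\gamma'\log n}$ for large $n$. This proves ii).

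For $\nu=\cN(0,1)$ and $1-\rho_1<\gamma'<\gamma$, take $B$ to be a single point, and start from $V-U$ with $1-\rho<\gamma'$. This form has variance $2-2\rho$ under $\P_0$. On good windows the outputs are jointly centered Gaussian with variance $2$, and their correlations are at most $\eta$ for large $w$. The ratio of the two variances is below $\gamma'$, and stays so after rational approximation. The same use of Slepian's inequality proves the last assertion of the theorem.

\subsubsection{The rank scan}

A union bound over at most $n$ positions and $\log^2n$ lengths shows that the level is at most $1/\log n$. For the power we need a suitable $h$.

\begin{lemma}\label{lem:h}
For all $\gamma\in(0,1)$ and $\epsilon>0$, there is $h$ as in Proposition~\ref{prop:patterns} such that $2(\gamma D_0-D_1)\ge J(\gamma)-\epsilon$.
\end{lemma}

\begin{proof}
For $0<u<\min s$, put
$$h_u=\frac u\gamma\cdot\frac{1-\gamma}{1-u/s},\qquad\text{so that}\qquad\av{h_u}=\frac{(1-\gamma)u}{\gamma}+u\av{h_u/s}.$$
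The quantity $\av{h_u/s}$ is continuous in $u$ and tends to $0$ with $u$. If it equals $1$ for some $u$, take $h=h_u$. Otherwise it is always less than $1$. In that case fix $u$ with $(1+\epsilon)u>\min s$, and take $h=h_u+g$. Here $g\ge0$ is continuous, even, supported in $\{s\le(1+\epsilon)u\}$, and scaled so that $\av{h/s}=1$.

In both cases $h\ge h_u$ and $\av h\le(1-\gamma)u/\gamma+(1+\epsilon)u\le(1+\epsilon)u/\gamma$. Hence
\begin{align*}
2(\gamma D_0-D_1)&=\gamma\av{\log s}+(1-\gamma)\av{\log h}-\log\av h\\
&\ge\gamma\av{\log s}+(1-\gamma)\av{\log h_u}-\log(u/\gamma)-\epsilon=J(\gamma,u)-\epsilon.\qedhere
\end{align*}
\end{proof}

Let $\gamma_B<\gamma<1$. By Lemmas~\ref{lem:basic} and~\ref{lem:h}, there are $h$ and $\eta>0$ such that
\begin{equation}\label{key}
\gamma D_0>D_1+\eta+\log(1/b).
\end{equation}
Jensen's inequality gives $D_1\ge0$, so $D_0>0$. Take $\ell=\lceil\log(n\log^3n)/D_0\rceil$, which is at most $\log^2n$ for large $n$. Proposition~\ref{prop:patterns} gives $p_\ell(\mathcal A_\ell)\le1/(n\log^3n)$. By maximality, $|\mathcal R_{\ell,n}|\ge|\mathcal A_\ell|\ge\ell!\,e^{-\ell(D_1+\eta)}$.

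Apply Section~\ref{sec:count} with $w=\ell+1$ and $B=\{2,\dots,w\}$. Given $X$, the patterns of the poisoned parts of the good windows are independent and uniform, whatever $\nu$ is. The number of them that fall in $\mathcal R_{\ell,n}$ thus dominates a binomial variable with mean
$$\Big\lfloor\frac n{\ell+1}\Big\rfloor\,\frac\beta2\,n^{\gamma-1}\,b^\ell e^{-\ell(D_1+\eta)}=n^{\gamma-(D_1+\eta+\log(1/b))/D_0+o(1)} .$$
This tends to infinity by \eqref{key}, which proves iii). \qed

\subsection{Proof of Theorem~\ref{th:finite}}

Let $P_m$ be the law of $(Y^0_1,\dots,Y^0_m)$, and put
$$A_m=\sum_{y\in E^m}\nu^{\otimes m}(y)^qP_m(y)^{1-q}.$$
The ratios $Q(x,y)/P_1(y)$ are bounded above and below. So every row sum of $R^m$ is within constant factors of $A_m$, uniformly in $m$ and $\nu$. Hence
\begin{equation}\label{perron}
A_m^{1/m}\to\Lambda(\gamma,\nu)\qquad\text{and}\qquad A_m\ge c\,\Lambda(\gamma,\nu)^m\ge c\,e^{mqJ(\gamma)/2},
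\end{equation}
where $c>0$ does not depend on $m$ or $\nu$.

The R\'enyi divergence $(q-1)^{-1}\log A_m$ is nondecreasing in $q$ and dominates the Kullback--Leibler divergence. The rate of the latter is $\sum_{x,y}\nu(x)\nu(y)\log(\nu(y)/Q(x,y))$, which is positive for every $\nu$ under \textbf{Fin}. Since $J(\gamma)/\gamma=2\min_\nu(q-1)^{-1}\log\Lambda(\gamma,\nu)$, the conclusions of Lemma~\ref{lem:basic} ii) follow.

\medskip
\noindent\textbf{Hiding.} Let $0<\gamma<\min\{1/2,\gamma_B\}$, and let $\nu$ attain the minimum in \eqref{Jfin}. Apply Lemma~\ref{lem:single} with $d=1$, taking for $W$ the values of $Y^0$ outside the blocks. Hypothesis ii) is the Markov property, and $g_j(y\mid W)\ge(\min Q)^2P_\ell(y)$. We can thus take $M_\ell=CA_\ell$. Then $\ell^{-1}\log M_\ell\to qJ(\gamma)/2<q\log(1/b)$. As $\gamma$ is arbitrary, property (a) follows.

\medskip
\noindent\textbf{Detection above $1/2$.} Since $Y^0_0$ and $Y^0_1$ are dependent, there are $P_1$-centered functions $g,g'$, bounded by $1$, with $c_*=\bE g(Y^0_0)g'(Y^0_1)\ne0$. Use the moment test with $g(Z_i)$ and $g(Z_i)g'(Z_{i+1})$ in place of the sines, and $t_n=\log n$. The variances are uniformly $O(1/n)$, by geometric mixing of $Y^0$ and $X$. The bound \eqref{gap} persists, with $m=\int g\,d\nu$ and with $m^2$ replaced by $|m\int g'd\nu|\le|m|$. This gives the required power for $\gamma>1/2$, and in particular for $\alpha>1/2$.

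\medskip
\noindent\textbf{Detection above $\gamma_B$.} For a nonempty set of words $\mathcal W\subset E^m$, put $\chi=P_m(\mathcal W)/\min P_1$. By the Markov property, $k$ given consecutive blocks of length $m$ all lie in $\mathcal W$ with $\P_0$-probability at most $\chi^k$. Enumerate the pairs $(m,\mathcal W)$ with $\chi<1$. Reject if, for one of the first $\lfloor\log n\rfloor$ pairs, the sample contains
$$k=\big\lceil\log(n\log^2n)/\log(1/\chi)\big\rceil$$
consecutive blocks in $\mathcal W$. The level is at most $1/\log n$.

Let $\gamma_B<\gamma'<\gamma<1$ and $q=1/(1-\gamma')$. Group the words of $E^m$ by their first letter and their transition counts. There are polynomially many groups, and both $P_m$ and $\nu^{\otimes m}$ are constant on each. Hence $A_m$ is the sum over the groups $\mathcal W$ of $\nu^{\otimes m}(\mathcal W)^qP_m(\mathcal W)^{1-q}$. By \eqref{perron}, for each $\nu$ some group satisfies
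$$\nu^{\otimes m}(\mathcal W)\ge P_m(\mathcal W)^{\gamma'}e^{mJ(\gamma')/2-o(m)},$$
with $o(m)$ uniform in $\nu$. As $J(\gamma')>2\log(1/b)$, we can fix $m$ such that each $\nu$ admits a set $\mathcal W\subset E^m$ with
$$b^m\nu^{\otimes m}(\mathcal W)\ge\chi^{\gamma'}.$$
This forces $\chi<1$. There are finitely many such sets, so all of them are used by the test for large $n$.

Let $n^{\gamma-1}\le\alpha\le1/2$, and apply Section~\ref{sec:count} with $w=km+1=O(\log n)$ and $B=\{2,\dots,w\}$. Whatever the past, a window is good and triggers rejection with probability at least
$$\frac\beta2\,\alpha\,\chi^{k\gamma'}\ge n^{\gamma-\gamma'-1-o(1)}.$$
There are $n^{1-o(1)}$ windows, so the power tends to $1$, uniformly in $\alpha$ and $\nu$. Together with the moment test, this proves property (b). \qed

\subsection{Proof of Proposition~\ref{prop:AR}}

By the Markov property, $\rho_\ell$ is the largest canonical correlation between $(Y^0_1,Y^0_\ell)$ and $(Y^0_0,Y^0_{\ell+1})$. By reflection symmetry, the canonical variables are the sums and, for $\ell\ge2$, the differences. Their squared correlations are
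$$\varphi^2\,\frac{1\pm\varphi^{\ell-1}}{1\pm\varphi^{\ell+1}} .$$
The largest value is $2\varphi^2/(1+\varphi^2)$, attained with the plus sign at $\ell=1$.

We have $s=(1-\varphi^2)/|1-\varphi e^{i\omega}|^2$. The formula
$$u=\frac{(1-\varphi^2)\psi}{(\varphi+\psi)(1+\varphi\psi)}$$
maps $\psi\in(0,1)$ onto $u\in(0,\min s)$, and gives
$$\frac us=\frac{\psi\,|1-\varphi e^{i\omega}|^2}{(\varphi+\psi)(1+\varphi\psi)},\qquad1-\frac us=\frac{\varphi\,|1+\psi e^{i\omega}|^2}{(\varphi+\psi)(1+\varphi\psi)} .$$
Since $\av{\log|1+te^{i\omega}|^2}=0$ for $|t|<1$, we get $J(\gamma,u)=\kl\big(\gamma,\frac\psi{\varphi+\psi}\big)+\log(1+\varphi\psi)$. Its derivative in $\psi$ is
$$\frac1\psi\Big(\frac{\psi}{\varphi+\psi}+\frac{\varphi\psi}{1+\varphi\psi}-\gamma\Big).$$
The bracket increases from $-\gamma$ to $1-\gamma$ on $(0,1)$, so its unique zero is the minimizer. \qed

\section*{References}
{\small
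\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6.
\item Arias-Castro, E., Bubeck, S., Lugosi, G. and Verzelen, N. (2018a). Detecting Markov random fields hidden in white noise. \emph{Bernoulli} 24.
\item Arias-Castro, E., Castro, R.~M., T\'anczos, E. and Wang, M. (2018b). Distribution-free detection of structured anomalies: permutation and rank-based scans. \emph{J. Amer. Statist. Assoc.} 113.
\item Barthe, F. and Wolff, P. (2022). Positive Gaussian kernels also have Gaussian minimizers. \emph{Mem. Amer. Math. Soc.} 276.
\item Bash, B.~A., Goeckel, D. and Towsley, D. (2013). Limits of reliable communication with low probability of detection on AWGN channels. \emph{IEEE J. Sel. Areas Commun.} 31.
\item Bordes, L., Delmas, C. and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model where one component is known. \emph{Scand. J. Statist.} 33.
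\item Cai, T.~T., Jeng, X.~J. and Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. \emph{J. R. Stat. Soc. B} 73.
\item Cai, T.~T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. \emph{IEEE Trans. Inform. Theory} 60.
\item Chernoff, H. and Savage, I.~R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29.
\item Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32.
\item Filler, T., Ker, A.~D. and Fridrich, J. (2009). The square root law of steganographic capacity for Markov covers. \emph{Proc. SPIE} 7254.
\item Fitzsimmons, P.~J., Fristedt, B. and Shepp, L.~A. (1985). The set of real numbers left uncovered by random covering intervals. \emph{Z. Wahrsch. Verw. Gebiete} 70.
\item Grenander, U. and Szeg\H{o}, G. (1958). \emph{Toeplitz Forms and Their Applications}. University of California Press.
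\item Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. \emph{Ann. Statist.} 38.
\item Hallin, M. (1994). On the Pitman non-admissibility of correlogram-based methods. \emph{J. Time Ser. Anal.} 15.
\item Ingster, Yu.~I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6.
\item Kendall, D.~G. (1967). Renewal sequences and their arithmetic. In \emph{Symposium on Probability Methods in Analysis}, Lecture Notes in Math. 31. Springer.
\item Kotekal, S. (2021). Statistical limits of sparse mixture detection. arXiv:2104.02507.
\item Lacour, C. and Vandekerkhove, P. (2026). Gold standard process Markovian poisoning: a semiparametric approach. arXiv:2601.07503.
\item Martin, R.~D. and Yohai, V.~J. (1986). Influence functionals for time series. \emph{Ann. Statist.} 14.
\item Patra, R.~K. and Sen, B. (2016). Estimation of a two-component mixture model with applications to multiple testing. \emph{J. R. Stat. Soc. B} 78.
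\item Rached, Z., Alajaji, F. and Campbell, L.~L. (2001). R\'enyi's divergence and entropy rates for finite alphabet Markov sources. \emph{IEEE Trans. Inform. Theory} 47.
\item Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41.
\item Vandekerkhove, P. (2005). Consistent and asymptotically normal parameter estimates for hidden Markov mixtures of Markov models. \emph{Bernoulli} 11.
\end{list}}

\end{document}
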